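# The Price of Synthetic Feedback in Conversion Funnel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free approximate Bayesian learning (MFABL) updates the value of a marketing action using a synthetic coin flip, whose bias is the current belief at the next state. We ask how accurate any algorithm with this feedback can be as the number of consumers $N$ grows. On a $T$-day line funnel whose conversion probability is unknown and bounded away from 0 and 1, the best possible worst-case mean squared error in the maximum norm is $\Theta(T/\log T)$ times that of learning from real conversions. The lower bound allows arbitrary nonlinear updates and unlimited memory. We then study variants of MFABL that change only its count increments, and measure them at the worst single state of the line. MFABL loses a factor of order $4^T/\sqrt T$, and the best step-size schedule shared by all days loses $\Theta(T^{3/2})$. The best day-dependent power-law increments lose $\Theta(T\log^2T/\log\log T)$, an order attained by a fractal schedule. Up to a factor due to exploration, this schedule's asymptotic variance guarantee extends to every day-indexed funnel with unique optimal actions.

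**Key words:** sequential marketing, attribution, lower bounds, step sizes, information velocity

## 1. Introduction

A firm that emails a consumer for two weeks may learn only at the end whether she buys. To value the first email, it must carry this outcome back through the intervening days. The MFABL algorithm of Iyengar and Singal (2024) does so one day at a time. Each state-action pair holds a Beta belief and updates it with a Bernoulli sample drawn from the belief at the next state. Their pathwise variant, pMFABL, instead credits the real outcome to the whole path.

Iyengar and Singal prove that MFABL converges, and they bound its error in a weighted maximum norm without tracking the horizon $T$. In their experiments, MFABL earns 64% of the optimal conversions and pMFABL earns 81%. They suggest that synthetic feedback is uninformative while the beliefs are still poor.

We show that synthetic feedback also has a permanent cost in accuracy, and we determine how much of this cost a better update rule can remove.

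### 1.1. Our Approach and Contributions

**Model.** We keep the feedback of MFABL and leave the update arbitrary. The test instance is a line of $T$ states ending in a conversion with unknown probability $p$. We measure the asymptotic mean squared error relative to that of a sample mean, either in the maximum norm ($\Lambda$) or at the worst single state ($\Gamma$).

**Limits.** Every rule has $\Lambda=\Omega(T/\log T)$ at all but countably many $p$ (Theorem 1). An explicit rule matches this order when $p$ is bounded away from 0 and 1 (Theorem 2). The unavoidable loss thus grows with the horizon, but sublinearly, even though every day adds a fresh coin flip.

**Count-based rules.** We next consider rules that keep the two counts of MFABL. A schedule shared by all days has $\Gamma=\Omega(T^{3/2})$ (Theorem 3). A day-dependent schedule that follows the ruler sequence comes within logarithmic factors of the universal lower bound, and is order-optimal for $\Gamma$ among power-law increments (Theorems 4 and 5).

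| Rule on the line | Worst state $\Gamma$ | Maximum norm $\Lambda$ |
|---|---|---|
| MFABL, any prior | $\sum_{m<T}\binom{2m}{m}$ | at least $\Gamma$ |
| Best shared schedule | $\Theta(T^{3/2})$ | at least $\Gamma$ |
| Best power rule | $\Theta(T\log^2T/\log\log T)$ | $O(T\log^3T/\log\log T)$ |
| Best synthetic-feedback rule, worst $p\in[\frac14,\frac34]$ | not determined here | $\Theta(T/\log T)$ |
| pMFABL (real feedback) | $1$ | $1$ |

Throughout, $N\to\infty$ with $T$ fixed, and the results concern estimation error rather than regret.

### 1.2. Related Literature

**Step Sizes in Q-Learning.** The slowness of the $1/n$ step size is well known (Szepesvári 1997, Even-Dar and Mansour 2003). Jin et al. (2018) use steps of order $T/n$ to avoid exponential dependence on the horizon. Devraj and Meyn (2017) design gains through the asymptotic covariance, and Li et al. (2024) give tight sample complexity bounds for Q-learning. These works analyze particular recursions, whereas Theorem 1 covers every update. Our covariance calculation uses standard stochastic approximation methods.

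**Information Velocity.** The closest technical work concerns sending a message through many noisy relays (Rajagopalan and Schulman 1994, Ling and Scarlett 2022, Domanovitz et al. 2023, Chen and Wang 2026). The converse of Ling and Scarlett uses a fixed contraction coefficient for each hop, and Polyanskiy and Wu (2016) treat an average power limit at each relay. Here each signal is also an estimate, its amplitude is random, and only the expected maximum across relays is controlled. We handle this with a martingale Carleson-embedding argument. Theorem 2 borrows the recursive majority code of Ling and Scarlett, and the idea of sending a residue to a receiver with side information (Wyner and Ziv 1976).

**Fractal Schedules and String Stability.** Fractal step sizes across *iterations* accelerate gradient descent (Agarwal et al. 2021, Altschuler and Parrilo 2023). Ours vary across *stages* and reduce variance. The lower bound in Theorem 5 uses a Bode-type integral, a tool familiar from vehicle strings (Seiler et al. 2004).

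**Outline.** We define the model in §2, treat arbitrary rules in §3 and count-based rules in §4, and conclude in §5. Full proofs are in the E-Companion.

## 2. Model

**Funnel.** In a *$T$-stage funnel*, there are finitely many states and actions, and each state has a stage $k\in\{1,\dots,T\}$, the number of days left. From stage $k$, a consumer converts, quits, or (if $k>1$) moves to stage $k-1$. Every state is reachable, and consumers are served one after another. Let $Q^*_{sa}$ be the optimal eventual conversion probability after action $a$ at state $s$.

**MFABL.** Each pair $(s,a)$ holds positive counts $(\alpha_{sa},\beta_{sa})$ with mean $\overline Q_{sa}=\alpha_{sa}/(\alpha_{sa}+\beta_{sa})$. The action is uniformly random with probability $\epsilon\in(0,1)$, and is otherwise chosen by Thompson sampling. After a move to $s'$, the pair receives a Bernoulli bit with mean $\max_{a'}\overline Q_{s'a'}$. A conversion gives the bit 1 and a quit gives 0. The algorithm adds one to $\alpha_{sa}$ if the bit is 1, and to $\beta_{sa}$ otherwise.

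**The Line.** The line has one state per stage and one action. Each consumer visits $T,T-1,\dots,1$ and then converts with probability $p$, so every value equals $p$. Let $X_k(n)$ be the belief mean at state $k$ after $n$ consumers, and put $X_0\equiv p$. Given the past, consumer $n$ generates independent bits

$$f_k(n)\sim\text{Bernoulli}\big(X_{k-1}(n-1)\big),\qquad k=1,\dots,T.$$

Only $f_1(n)$ is a real outcome.

**Definition 1 (Synthetic-Feedback Rule).** Let $U$ be an independent random seed. A synthetic-feedback rule specifies, without knowledge of $p$, values $X_k(n)\in[0,1]$ that are measurable with respect to

$$\mathcal F_k(n):=\sigma\big(U,\ f_j(m):j\ge k,\ m\le n\big).$$

A state may use all the bits it has received, all the bits it has emitted, and everything known at earlier days of the funnel. The one restriction is that news from later days arrives through the feedback. The definition includes MFABL, any change to its step sizes, and exact Bayesian inference from the bits.

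**Price.** Define

$$\Lambda(p):=\limsup_{N\to\infty}\frac{N\,\mathbb E_p\max_k(X_k(N)-p)^2}{p(1-p)},\qquad \Gamma(p):=\max_k\limsup_{N\to\infty}\frac{N\,\mathbb E_p(X_k(N)-p)^2}{p(1-p)}.$$

Then $\Gamma\le\Lambda$, and both equal 1 for pMFABL. By Jensen's inequality, lower bounds for the belief means also hold for samples from the beliefs.

## 3. The Price of Synthetic Feedback

**Example 1 (Copying).** If states $1,\dots,T-1$ set their beliefs to the last bit received, then state $T$ sees the real outcomes with a short delay. However, the copying states hold useless beliefs. A belief must move to carry information, and it must stay near $p$ to be accurate.

The next theorem shows that no rule escapes this conflict.

**Theorem 1 (Universal Lower Bound).** *Let $T\ge2$. For every synthetic-feedback rule on the line, and all but countably many $p\in(0,1)$,*

$$\Lambda(p)\ge\frac{T-1}{832(\log T+21)}.$$

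Some exceptions are necessary, since a rule can guess $p$.

*Proof Sketch.* Take two nearby values of $p$. While the number of consumers grows by a factor $O(\Lambda)$, all $T$ states must learn to tell them apart. We measure their total knowledge by a potential, and show that one consumer raises it by at most a multiple of the expected largest squared deviation from $p$. This multiple does not depend on $T$. Summing over consumers gives $T=O(\Lambda\log\Lambda)$. See §EC.1. ∎

**Theorem 2 (Matching Rule).** *There are absolute constants $C,T_0$ such that, for each $T\ge T_0$, some synthetic-feedback rule on the line satisfies*

$$\Lambda(p)\le\frac{C}{p(1-p)}\cdot\frac{T}{\log T}\qquad\text{for all }p\in(0,1).$$

*The rule is deterministic, and each state uses only the bits it receives.*

*Proof Sketch.* A state can send a digit by moving its belief slightly up and then down. Over $\delta N$ consumers, a squared amplitude of order $1/(\delta N)$ suffices. We refresh all states in $O(T)$ such slots. Meanwhile, the number of consumers grows by a factor $e^{O(\delta T)}$, which makes the estimates stale by that factor. The total cost is $O(1/\delta)+e^{O(\delta T)}$, and we take $\delta$ to be a small multiple of $(\log T)/T$. See §EC.2. ∎

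## 4. Count-Based Rules

The rule of Theorem 2 lacks the simplicity of MFABL. We now ask what can be gained by changing only the count increments.

### 4.1. Shared Schedules

A *shared schedule* has deterministic initial values and deterministic steps $\kappa(n)\in(0,1]$, with

$$X_k(n)=(1-\kappa(n))X_k(n-1)+\kappa(n)f_k(n)\qquad\text{for all }k.$$

Examples are the polynomial rates in Remark 1 of Iyengar and Singal (2024) and the rate of Jin et al. (2018).

**Theorem 3 (Shared Schedules).** *For $T\ge4$ and $p\in(0,1)$, every shared schedule on the line has $\Gamma(p)\ge T^{3/2}/48$.*

The proof is in §EC.3.

### 4.2. Power Rules

A *power rule* has exponents $c_1,\dots,c_T>1/2$. It runs MFABL, except that the $m$-th bit received by a pair at stage $k$ adds $m^{c_k}-(m-1)^{c_k}$ to the relevant count. MFABL is the case $c_k\equiv1$. Define

$$g_k(\omega):=\frac{c_k}{c_k-\frac12+\mathrm i\omega},\qquad K(j,k):=\frac1{2\pi}\int_{\mathbb R}\prod_{i=j}^k|g_i(\omega)|^2\,d\omega,\qquad G_k:=\sum_{j=1}^kK(j,k),$$

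and $G:=\max_kG_k$. The next result shows that the line is essentially the worst funnel for these rules. It is proved in §EC.4.

**Theorem 4 (Asymptotic Variance).** *Fix a power rule and any prior counts.*

*(a) Consider a $T$-stage funnel with a unique optimal action at each state. Let $\mu_{sa}$ be the probability that a consumer visits $(s,a)$ under the optimal policy with $\epsilon$-greedy exploration. Then $\sqrt N(\overline Q_{sa}(N)-Q^*_{sa})$ converges in law to a centered normal with variance at most*

$$(1-\epsilon)^{-T}\,G\,\frac{Q^*_{sa}(1-Q^*_{sa})}{\mu_{sa}}.$$

*(b) On the line, $\Gamma(p)=G$ and $\Lambda(p)\le4G\log(2T)$ for all $p\in(0,1)$.*

With a common exponent $c$, the function $g_1^{m+1}$ is the Fourier transform of $c^{m+1}u^me^{-(c-1/2)u}/m!$ on $u>0$. Plancherel's identity gives

$$G=\sum_{m=0}^{T-1}\binom{2m}{m}\frac{c^{2m+2}}{(2c-1)^{2m+1}}.$$

For MFABL this is of order $4^T/\sqrt T$, whatever the prior. For $c=T+1$ it is $O(T^{3/2})$, so Theorem 3 is tight. At the horizon $T=14$ used by Iyengar and Singal, these two values are $14{,}061{,}141$ and about $45$.

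### 4.3. The Ruler Rule

Let $2^{\nu(k)}$ be the largest power of two dividing $k$, and let $M:=1+\log_2T$. The *ruler rule* is the power rule with

$$c_k:=\frac{2TM}{2^{\nu(k)}\log M}.$$

Half of the stages have a very short memory, a quarter remember twice as long, and so on.

**Theorem 5 (Optimal Exponents).** *Let $T\ge3$. Every power rule has*

$$G\ge\frac{T\log^2T}{96\log\log T},$$

*and the ruler rule has $G\le30\,TM^2/\log M$.*

*Proof Sketch.* Under the ruler rule, noise that has traveled $m$ stages has met a stage whose memory is proportional to $m$. Its contribution therefore decays like $1/m$, rather than $1/\sqrt m$. Conversely, an integral identity shows that a stage can damp noise at some frequencies only by amplifying it at others. See §EC.5. ∎

## 5. Concluding Remarks

The asymptotic error of MFABL is exponential in the horizon. Changing its increments makes the loss nearly linear, and no rule with the same feedback improves on order $T/\log T$ in the maximum norm. A horizon-free guarantee in this norm requires different feedback, such as the real outcomes used by pMFABL.

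The constants in Theorems 1, 2, and 5 are not optimized, so these results describe growth in $T$ and say little about $T=14$. We have not determined the best $\Gamma$ over all rules, or over all schedules that vary with both stage and time. It also remains open whether Theorem 2 extends beyond the line.

---

# E-Companion

## EC.1. Proof of Theorem 1

### EC.1.1. Supporting Lemma

Fix distinct $p,p'\in(0,1)$ and put $\sigma^2:=p(1-p)$. A fair bit $\theta$ selects the conversion probability, which is $p$ if $\theta=0$ and $p'$ if $\theta=1$. Under this mixture, define

$$\pi_k(n):=\mathbb E[\theta\mid\mathcal F_k(n)],\qquad \Phi(n):=\sum_{k=2}^T\operatorname{Var}\pi_k(n),\qquad \rho_n:=\max_{1\le k\le T}|X_k(n)-p|.$$

**Lemma EC.1.** *$\Phi(n+1)-\Phi(n)\le52\,\mathbb E\rho_n^2/\sigma^2$.*

**Proof.** We drop the argument $n$. Note that $\mathcal F_1\supseteq\dots\supseteq\mathcal F_T$. For $1\le k<T$, let

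$$d_k:=\pi_k-\pi_{k+1},\qquad R_k:=\max_{k\le j\le T}\mathbb E[\rho\mid\mathcal F_j].$$

**Step 1: One state.** Fix $k$, write $\mathbb E'$ for expectation given $\mathcal F_{k+1}$, and put $\bar x:=\mathbb E'X_k$. The new bits $f_j(n+1)$ with $j\ge k+2$ have $\mathcal F_{k+1}$-measurable means. Given $\mathcal F_{k+1}$, they are therefore independent of $(\theta,f)$, where $f:=f_{k+1}(n+1)$. Hence only $f$ moves $\pi_{k+1}$.

Since $f$ is binary, the new posterior is the conditional linear regression of $\theta$ on $f$. The conditional covariance of these variables is $\mathbb E'[(\theta-\pi_{k+1})X_k]=\mathbb E'[d_kX_k]$. Thus

$$V_k:=\mathbb E'\big(\pi_{k+1}(n+1)-\pi_{k+1}\big)^2=\frac{(\mathbb E'[d_kX_k])^2}{\bar x(1-\bar x)},$$

with $V_k=0$ if $\bar x\in\{0,1\}$. We claim that

$$V_k\le13\,\mathbb E'[d_k^2R_k^2]/\sigma^2.\tag{1}$$

Put $y:=X_k-p$ and $\bar y:=\bar x-p$. Since $y$ is $\mathcal F_k$-measurable and $|y|\le\rho$, both $|y|$ and $|\bar y|$ are at most $R_k$. Also, $\mathbb E'd_k=0$.

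- If $\bar x\ge p/2$ and $1-\bar x\ge(1-p)/2$, then $V_k\le4(\mathbb E'[d_ky])^2/\sigma^2$, which gives (1).
- If $\bar x<p/2$, Cauchy–Schwarz gives $(\mathbb E'[d_kX_k])^2\le\bar x\,\mathbb E'[d_k^2X_k]$, so $V_k\le\mathbb E'[2X_kd_k^2]$. Here $p^2\le4\bar y^2$, so $2X_k\le3p+y^2/p\le(12\bar y^2+y^2)/p$. This gives (1).
- If $1-\bar x<(1-p)/2$, apply the previous case to $1-X_k$ and $1-p$.

**Step 2: All states.** Put $r_{T-1}:=R_{T-1}^2$, and $r_j:=R_j^2-R_{j+1}^2$ for $j<T-1$. Each $r_j$ is nonnegative and $\mathcal F_j$-measurable, and $R_k^2=\sum_{j\ge k}r_j$. The terms of

$$\theta-\pi_{j+1}=(\theta-\pi_1)+d_1+\dots+d_j$$

are orthogonal given $\mathcal F_j$. Hence $\mathbb E[\sum_{k\le j}d_k^2\mid\mathcal F_j]\le1$, and

$$\sum_k\mathbb E[d_k^2R_k^2]=\sum_j\mathbb E\Big[r_j\sum_{k\le j}d_k^2\Big]\le\mathbb ER_1^2\le4\,\mathbb E\rho^2.$$

The last step is Doob's $L^2$ inequality. Each posterior is a martingale in $n$, so $\Phi(n+1)-\Phi(n)=\sum_k\mathbb EV_k$. The lemma now follows from (1). ∎

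### EC.1.2. Proof of Theorem 1

Let $\lambda$ be the claimed bound, and suppose that $\Lambda(p)<\lambda$ for uncountably many $p$. Then there are an integer $m$ and a compact subinterval of $(0,1)$ in which infinitely many $p$ satisfy

$$\mathbb E_p\max_k(X_k(n)-p)^2\le\lambda p(1-p)/n\qquad\text{for all }n\ge m.\tag{2}$$

We can choose two such points $p,p'$ with $\Delta:=|p-p'|>0$ arbitrarily small. Put

$$n_0:=\lfloor\sigma^2/(4\Delta^2)\rfloor,\qquad n_1:=\lceil32\lambda\sigma^2/\Delta^2\rceil.$$

For small $\Delta$, we have $n_0,n_1\ge m$ and $p'(1-p')\le\frac32\sigma^2$.

**At time $n_0$.** Only the real outcomes have different conditional laws under $p$ and $p'$. By the chain rule, the divergence of the law of $\mathcal F_1(n_0)$ under $p'$ from its law under $p$ is at most $n_0\Delta^2/\sigma^2\le1/4$. The mutual information between $\theta$ and $\mathcal F_1(n_0)$ is at most half of this. Pinsker's inequality then gives

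$$\operatorname{Var}\pi_k(n_0)\le\operatorname{Var}\pi_1(n_0)\le1/16.$$

**At time $n_1$.** By (2), the estimator $(X_T(n_1)-p)/(p'-p)$ of $\theta$ has mean squared error at most $2\lambda\sigma^2/(n_1\Delta^2)\le1/16$. Hence

$$\operatorname{Var}\pi_k(n_1)\ge\operatorname{Var}\pi_T(n_1)\ge1/4-1/16.$$

It follows that $n_1>n_0$ and $\Phi(n_1)-\Phi(n_0)\ge(T-1)/8$.

**In between.** By (2), $\mathbb E\rho_n^2\le2\lambda\sigma^2/n+\Delta^2$. Summing Lemma EC.1 over $n_0\le n<n_1$ and letting $\Delta\to0$ gives

$$\frac{T-1}8\le52\big(2\lambda\log(128\lambda)+32\lambda\big).$$

Since $\lambda\le T$ and $\log128<5$, this implies $T-1<832\lambda(\log T+21)=T-1$, a contradiction. ∎

## EC.2. Proof of Theorem 2

### EC.2.1. Supporting Lemma

The following code is that of Ling and Scarlett (2022). We include a proof because we need every intermediate state to decode.

**Lemma EC.2.** *Suppose that in each time slot, each state $k<T$ can send one digit in $\{0,1\}$ to state $k+1$. Suppose also that any $r$ prescribed one-hop transmissions are all wrong with probability at most $e^{-16r}$. For large $T$, state 1 can deliver $J:=\lceil\log_2T\rceil$ digits to all states in $13T$ slots, with failure probability at most $Je^{-\sqrt T}$.*

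**Proof.** Choose $L$ with $4^{L-1}<T\le4^L$, and append fictitious error-free hops to make $4^L$ hops. A level-0 link is one hop. A level-$l$ link consists of four level-$(l-1)$ links in series.

To transmit a digit over a level-$l$ link, its first state sends three copies through the sublinks, $3^{l-1}$ slots apart. The endpoints of the first three sublinks forward their readings immediately. Each state after the first takes the majority of its three level-$(l-1)$ readings as its level-$l$ reading.

By induction, a level-$l$ link accepts inputs at least $3^l$ slots apart without using any hop twice in one slot. Its readings are ready after $D_l$ slots, where $D_0=1$ and

$$D_l=4D_{l-1}+2\cdot3^{l-1}=3\cdot4^l-2\cdot3^l.$$

The $J$ digits therefore take at most $3\cdot4^L+J3^L\le13T$ slots for large $T$.

Call a level-0 transmission *clean* if it is correct. Call a level-$l$ transmission clean if at least two of its copies have four clean subtransmissions. By induction, a clean transmission is read correctly by every state of its link.

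An unclean level-$l$ transmission contains $2^l$ distinct wrong one-hop transmissions. They form one of at most $W_l$ prescribed sets, where $W_0=1$ and $W_l=3(4W_{l-1})^2=48^{2^l-1}$. So each digit fails with probability at most $(48e^{-16})^{2^L}\le e^{-\sqrt T}$. ∎

### EC.2.2. Proof of Theorem 2

Let $T$ be large and put $\delta:=\log T/(200T)$.

**Slots.** After an initial wait, divide the consumers into slots. A slot that starts after $n'$ consumers contains $2\ell$ consumers, where $\ell:=\lceil\delta n'\rceil$. The wait ensures that $\ell\ge16$.

Each state keeps a *base* $b_k\in[0,1]$, initially $1/2$, that changes only between slots. Its belief equals its base unless it is sending a digit.

**Digits.** Put $h:=2/\sqrt\ell$, and let $\tilde b$ be the projection of the sender's base onto $[h,1-h]$. To send 1, the sender holds belief $\tilde b+h$ during the first half of the slot and $\tilde b-h$ during the second. To send 0, it reverses the order. The receiver compares the numbers of ones in the two halves.

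Whatever the base, Hoeffding's inequality bounds the error probability by $e^{-4h^2\ell}=e^{-16}$. Given the history before the slot, the errors on different hops are independent. Hence Lemma EC.2 applies.

**Epochs.** Group the slots into epochs of $14T$ slots. Consider an epoch that starts after $N$ consumers. State 1 computes the mean $\hat p$ of its $N$ real outcomes, and sets $z:=\lfloor\sqrt N\hat p\rfloor$ and $b^*:=z/\sqrt N$. The epoch has two phases.

1. In the first $13T$ slots, state 1 broadcasts $z\bmod T$ using Lemma EC.2. Let $z_k$ be the integer read by state $k$.
2. State 1 sets $b_1:=b^*$. Then states $k=2,\dots,T$ renew their bases in turn, one per slot. State $k$ computes the mean $u_k$ of the bits it receives in its slot. It finds the point of $(z_k+T\mathbb Z)/\sqrt N$ nearest to $u_k$, and projects this point onto $[0,1]$ to obtain $b_k$.

**Accuracy of the new bases.** In this paragraph, $b_k$ denotes the renewed base. Let $E$ be the event that the broadcast succeeds and $|u_k-b_{k-1}|<T/(2\sqrt N)$ for every $k\ge2$. On $E$, induction gives $b_k=b^*$ for all $k$. Each $u_k$ averages at least $2\delta N$ conditionally independent bits with mean $b_{k-1}$, so

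$$\mathbb P(E^c)\le Je^{-\sqrt T}+2Te^{-\delta T^2}.$$

Whether or not $E$ occurs,

$$|b_k-b_{k-1}|\le|u_k-b_{k-1}|+T/(2\sqrt N).$$

Moreover, $\|u_k-b_{k-1}\|_{L^4}\le(2\delta N)^{-1/2}\le T/(2\sqrt N)$. Hence $\|\max_k|b_k-b^*|\|_{L^4}\le T^2/\sqrt N$. By Cauchy–Schwarz, for large $T$,

$$\mathbb E\max_k(b_k-b^*)^2\le T^4\,\mathbb P(E^c)^{1/2}/N\le1/N.$$

Since $\|b^*-p\|_{L^2}\le3/(2\sqrt N)$, we obtain

$$\mathbb E\max_k(b_k-p)^2\le7/N.\tag{3}$$

This bound does not depend on errors made in earlier epochs.

**Accuracy at all times.** Over two late epochs, the number of consumers grows by a factor tending to $(1+2\delta)^{28T}\le T^{0.28}$. At a large time $n$, each base was computed in the current or the previous epoch, and both epochs started after at least $nT^{-1/3}$ consumers. By (3), the expected largest squared error of the current bases is at most $14T^{1/3}/n$.

Each belief is within $2h$ of its base, and $(2h)^2\le32/(\delta n)$. Therefore

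$$n\,\mathbb E\max_k(X_k(n)-p)^2\le28T^{1/3}+64/\delta=O(T/\log T).\qquad∎$$

## EC.3. Proof of Theorem 3

We may assume that $\Gamma(p)<\infty$, so every $X_k(n)\to p$ in $L^2$. Then $\sum_n\kappa(n)=\infty$. Otherwise, some real outcome would keep a positive limiting weight in $X_1(n)$, and the variance of $X_1(n)$ would not vanish.

The variables $\xi_k(n):=f_k(n)-X_{k-1}(n-1)$ are centered and orthogonal, and $\mathbb E\xi_k(n)^2\to p(1-p)$. Fix $N$, and let $Z_n$ be a sum of independent Bernoulli variables with means $\kappa(n+1),\dots,\kappa(N)$. Unrolling the recursion gives

$$\operatorname{Var}X_T(N)=\sum_{n\le N}\kappa(n)^2\sum_{j=0}^{T-1}\mathbb P(Z_n=j)^2\,\mathbb E\xi_{T-j}(n)^2.$$

For large $N$, let $N'$ be the largest $n$ with $\mathbb EZ_n>T/2$. Then $N'\to\infty$ as $N\to\infty$.

For $N'<n\le N$, the mean and variance of $Z_n$ are at most $T/2$. By Chebyshev's inequality, $Z_n$ is at distance less than $\sqrt T$ from its mean with probability at least $1/2$. There are at most $3\sqrt T$ such values, all below $T$. Hence

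$$\sum_{j<T}\mathbb P(Z_n=j)^2\ge\frac1{12\sqrt T}.$$

Also, $\sum_{N'<n\le N}\kappa(n)>T/2$, so $\sum_{N'<n\le N}\kappa(n)^2\ge T^2/(4N)$. Together these give

$$N\operatorname{Var}X_T(N)\ge(1-o(1))\,p(1-p)\,T^{3/2}/48.\qquad∎$$

## EC.4. Proof of Theorem 4

### EC.4.1. Supporting Lemma

We use a standard form of the central limit theorem for stochastic approximation.

**Lemma EC.3.** *Let $e(n)$ be a bounded adapted vector process. Suppose that*

$$e(n)=(I-B_n/n)\,e(n-1)+\eta_n/n$$

*on predictable events that almost surely occur for all large $n$. Assume the following.*

1. *The matrices $B_n$ are predictable and converge almost surely to a constant $B$ whose eigenvalues have real parts above $1/2$.*
2. *The $\eta_n$ are martingale differences whose conditional covariances converge almost surely to a constant $\Omega$.*
3. *$|\eta_n|\le r_n$, where $r_n$ is predictable and converges almost surely to a constant $r$.*

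*Then $\sqrt N\,e(N)$ converges in law to a centered normal with covariance*

$$\Sigma=\int_0^\infty e^{-(B-I/2)u}\,\Omega\,e^{-(B-I/2)^\top u}\,du.$$

**Proof.** Choose $\gamma>1/2$ and an inner product with $\langle x,Bx\rangle>\gamma|x|^2$ for $x\ne0$. Then $\|I-B'/n\|\le1-\gamma/n$ for all large $n$ and all $B'$ in a bounded neighborhood of $B$.

Fix a large $m$. Consider the first $n>m$ at which the predictable event fails, $B_n$ leaves this neighborhood, or $r_n>r+1$. From then on, run the recursion with matrix $B$ and bounded i.i.d. centered noise of covariance $\Omega$. This switch is predictable, and its probability tends to 0 as $m\to\infty$. So it suffices to treat the modified process. For that process,

$$\mathbb E|e(n)|^2\le(1-\gamma/n)^2\,\mathbb E|e(n-1)|^2+O(n^{-2}),$$

and hence $\mathbb E|e(n)|^2=O(1/n)$.

Put $\Pi_n:=\prod_{i=n+1}^N(I-B/i)$, so that $\|\Pi_n\|=O((n/N)^\gamma)$. Then

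$$e(N)=\Pi_me(m)+\sum_{n=m+1}^N\frac{\Pi_n(B-B_n)e(n-1)}n+\sum_{n=m+1}^N\frac{\Pi_n\eta_n}n.$$

The first two terms are $o(N^{-1/2})$ in $L^1$, because $\gamma>1/2$ and $\mathbb E\|B_n-B\|^2\to0$.

After multiplication by $\sqrt N$, the summands of the last term tend to zero uniformly. The sum of their conditional covariances converges almost surely to $\int_0^1t^{B-I}\Omega\,t^{B^\top-I}dt=\Sigma$. These two facts are sufficient for the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1). ∎

### EC.4.2. Proof of Theorem 4

Write $x=(s,a)$, let $c_x$ be the exponent of its stage, and put $\sigma_x^2:=Q_x^*(1-Q_x^*)$ and $e(n):=\overline Q(n)-Q^*$.

**Consistency.** Exploration ensures that each pair is visited infinitely often. Its belief mean is a weighted average of its prior mean and its bits. The bit weights $w_m=m^{c_x}-(m-1)^{c_x}$ satisfy $\sum_m(w_m/m^{c_x})^2<\infty$. By martingale convergence and Kronecker's lemma, the noise in this average vanishes almost surely. Induction on the stage gives $e(n)\to0$.

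The Beta variances also vanish, so Thompson sampling selects the unique optimal action with conditional probability tending to one. Thus the conditional probability $\mu_x(n)$ that consumer $n$ visits $x$ tends to $\mu_x>0$, and so does the visit frequency. Let $\kappa_x(n)$ be the step size that $x$ would use if consumer $n$ visited it. It is predictable, and $n\kappa_x(n)\to c_x/\mu_x$.

**Linearization.** Let $P((s,a),(s',a'))$ be the probability of moving to $s'$ if $a'$ is optimal at $s'$, and zero otherwise. Let $\eta_n$ be $n$ times the centered increment of $e(n)$. Whenever the largest belief mean at every state belongs to the optimal action, the recursion of Lemma EC.3 holds with

$$B_n=\operatorname{diag}\big(n\kappa_x(n)\mu_x(n)\big)(I-P)\ \longrightarrow\ B=\operatorname{diag}(c_x)(I-P).$$

The matrix $B$ is triangular, with eigenvalues $c_x>1/2$. The noise is bounded by a constant times $\max_xn\kappa_x(n)$.

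The conditional variance of coordinate $x$ of the noise tends to $c_x^2\sigma_x^2/\mu_x$. The covariances tend to zero. Indeed, a consumer cannot visit two pairs of the same stage, and the later of two visited pairs has an update error $f-\overline Q$ whose mean, given everything before it, tends to zero. So the lemma applies with $\Omega=\operatorname{diag}(c_x^2\sigma_x^2/\mu_x)$.

**Part (a).** Let $\mathbf g$ be the diagonal matrix with entry $g_k(\omega)$ at each pair of stage $k$. Since $P$ lowers the stage by one,

$$\big(B-\tfrac12I+\mathrm i\omega I\big)^{-1}\operatorname{diag}(c_x)=(\mathbf g^{-1}-P)^{-1}=\sum_{m=0}^{T-1}(\mathbf gP)^m\mathbf g.$$

For $x$ at stage $k$, Plancherel's identity gives

$$\Sigma_{xx}=\sum_{j\le k}K(j,k)\sum_{x'}P^{k-j}(x,x')^2\,\frac{\sigma_{x'}^2}{\mu_{x'}}.\tag{4}$$

Following optimal actions from $x$ shows that $\mu_{x'}\ge(1-\epsilon)^T\mu_xP^{k-j}(x,x')$. The Bellman equation and the concavity of $q(1-q)$ give $\sum_{x'}P^{k-j}(x,x')\sigma_{x'}^2\le\sigma_x^2$. Substituting both bounds in (4) proves part (a).

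**Part (b).** On the line, (4) equals $p(1-p)G_k$. Here the recursion always holds, $B_n$ is deterministic, and the noise is bounded. Unrolling it and applying Azuma's inequality shows that $\sqrt N\,e(N)$ has sub-Gaussian tails, uniformly in $N$. Its moments therefore converge, and $\Gamma(p)=G$.

Finally, for centered normals $Y_1,\dots,Y_T$ with variances at most $G$, Jensen's inequality gives

$$\exp\Big(\frac{\mathbb E\max_kY_k^2}{4G}\Big)\le\sum_k\mathbb Ee^{Y_k^2/(4G)}\le\sqrt2\,T.$$

Hence $\Lambda(p)\le4G\log(2T)$. ∎

## EC.5. Proof of Theorem 5

### Upper Bound

Put $\tau:=\frac12\log M$, so that $1/c_i=\tau2^{\nu(i)}/(MT)\le1$. Consider a window $\{j,\dots,k\}$ of length $m$. It contains at most $m/2^l+1$ multiples of $2^l$. Summing over $0\le l\le\log_2T$ gives

$$\sum_{i=j}^k\frac1{c_i}\le\frac{\tau(mM+2T)}{MT}\le\frac{\tau m}T+1.$$

The window also contains a multiple of a power of two exceeding $m/2$. Its smallest exponent $c_*$ is therefore at most $2MT/(\tau m)$.

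Since $(1-\frac1{2c})^{-2}\le e^{2/c}$ for $c\ge1$,

$$|g_i(\omega)|^2\le e^{2/c_i}\,\frac{(c_i-\frac12)^2}{(c_i-\frac12)^2+\omega^2}.$$

Keep the last factor for one index with exponent $c_*$, and bound it by one for the others. Integrating gives

$$K(j,k)\le e^{2+2\tau m/T}\,\frac{c_*}2\le\frac{e^2MT}\tau\cdot\frac{e^{2\tau m/T}}m.$$

By convexity, $e^{2\tau m/T}\le1+(M-1)m/T$. Hence $\sum_{m\le T}e^{2\tau m/T}/m\le2M$, and

$$G\le\frac{4e^2TM^2}{\log M}\le\frac{30\,TM^2}{\log M}.$$

### Lower Bound

Put $S_0:=0$ and $S_k:=|g_k|^2(1+S_{k-1})$, so that $\int S_k=2\pi G_k$. Let $\varphi(\omega):=1/\big(2\pi(\omega^2+\frac14)\big)$, a Cauchy density. The Poisson integral formula gives

$$\int\log(a^2+\omega^2)\,\varphi(\omega)\,d\omega=2\log(a+\tfrac12)\qquad(a>0).$$

So $\int\varphi\log|g_k|^2=0$, whatever the exponent. With $A_k:=\int\varphi\log(1+S_k)$, this reads

$$\int\varphi\log S_k=A_{k-1}.\tag{5}$$

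We draw three consequences.

**Step 1.** The function $u\mapsto\log(1+e^u)$ is convex. By (5) and Jensen's inequality, $e^{A_k}\ge1+e^{A_{k-1}}$. Hence $e^{A_k}\ge k+1$.

**Step 2.** By (5), concavity of the logarithm, and $\varphi\le2/\pi$, we have $e^{A_{T-1}}\le\int\varphi S_T\le4G$. In particular, $4G\ge T$.

**Step 3.** By (5), the bound $\log(1+1/S)\ge1/(1+S)$, and Cauchy–Schwarz,

$$A_k-A_{k-1}\ge\int_{-G}^G\frac{\varphi}{1+S_k}\ge\frac{\big(\int_{-G}^G\sqrt\varphi\big)^2}{\int_{-G}^G(1+S_k)}\ge\frac{(2/\pi)\log^2(4G)}{(2+2\pi)G}\ge\frac{\log^2T}{14G}.$$

Here we used $\int_{-G}^G(\omega^2+\frac14)^{-1/2}d\omega=2\operatorname{arsinh}(2G)\ge2\log(4G)$.

Apply Step 1 at $k=\lceil T/2\rceil-1$. Then apply Step 3 to the next $\lfloor T/2\rfloor\ge T/3$ indices, and finish with Step 2. This gives

$$\log(4G)\ge\log\frac T2+\frac{T\log^2T}{42G}.$$

Thus $y:=8G/T$ satisfies $y\log y\ge(\log^2T)/6$. Either $y>\log^2T$, or $\log y\le2\log\log T$. For $T\ge3$, both cases give $y\ge\log^2T/(12\log\log T)$, which is the claimed bound. ∎
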